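# Optimal Two-Stage Memory Compression for Additive Relevance with Knapsack Contention Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-term memory system spends tokens twice. It stores a bank of chunks under a storage budget, and later selects a context from that bank under a prompt budget. Separate guarantees for these steps do not bound the quality of their composition. We study the composition when the query distribution is known, chunks have arbitrary lengths, and each query has its own prompt budget. For additive relevance utilities, we determine the approximation threshold: a randomized polynomial-time algorithm achieves $1/2-\epsilon$, and achieving $1/2+\epsilon$ is NP-hard.

The algorithm rests on an optimal contention resolution scheme for the convex hull of feasible knapsack solutions. For a point in this hull scaled by $t\le1$, the scheme scans items by decreasing size and keeps each active item with probability exactly $1/(1+t)$. No offline scheme can guarantee more. In particular, the correlation gap of the additive knapsack problem is exactly 2. When utilities also have a monotone submodular part, the algorithm simultaneously obtains a $(1-1/e)/2-\epsilon$ fraction of that part. We do not show that this last constant is optimal.

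## 1 Introduction

Assistants built on large language models (LLMs) must decide what to remember before they know what will be asked. The SOMC framework (Anonymous, 2027) makes this decision in two stages. It first selects a query-independent memory bank under a token budget. When a query arrives, it selects a context from the bank under a second token budget. The query enters the utility only through an additive relevance term.

Each stage of SOMC has an approximation guarantee, but the second guarantee compares only with contexts inside the bank. It says nothing about evidence that the first stage discarded. An end-to-end guarantee should compare with the best bank for the queries the system will face.

Two-stage submodular maximization gives such guarantees under cardinality or matroid constraints on the context. Token budgets add a new conflict, because one long chunk can displace arbitrarily many short ones. This raises two questions:

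- $\mathcal Q1$: *If chunks are stored independently according to a fractional plan, how much of that plan can be packed into a prompt?*
- $\mathcal Q2$: *What is the best end-to-end ratio achievable in polynomial time when both stages have token budgets?*

We answer $\mathcal Q1$ with LEAD-FOLLOW. Half of its runs begin with one of the longest chunks, and the other half are reserved for the shorter chunks. Whenever the reserved runs lack room, the first half makes up the deficit. The main work is to show that this is always possible.

For additive relevance, this also answers $\mathcal Q2$. The rounding gives the algorithm, and a reduction from Label Cover shows that its loss is unavoidable.

Our contributions are as follows:

- **Optimal knapsack contention resolution.** For every $t\in(0,1]$, LEAD-FOLLOW has selection probability $1/(1+t)$ on $t$ times the knapsack integer hull. This is optimal. It preserves the same fraction of the multilinear extension of every normalized monotone submodular function.
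- **An end-to-end algorithm.** For a known query distribution and arbitrary chunk lengths, we obtain $1/2-\epsilon$ of the additive utility and $(1-1/e)/2-\epsilon$ of the submodular utility.
- **The exact threshold for additive relevance.** With query-dependent prompt budgets, $1/2+\epsilon$ is NP-hard. If chunks are small relative to the bank, the threshold for competing with only a $t\le1$ fraction of the storage is $t/(1+t)$.

## 2 Related Work

### 2.1 Contention Resolution

Chekuri et al. (2014) introduced contention resolution schemes, and Feldman et al. (2016) developed their online form. Their best selection probability is governed by the correlation gap (Agrawal et al., 2010; Yan, 2011).

The closest result is due to Jiang et al. (2022), who obtain the tight online constant $1/(3+e^{-2})\approx0.319$ for the knapsack linear relaxation. Their scheme allows any fixed arrival order, so ours does not subsume it. We choose the order and work over the integer hull. The hull is necessary for reaching $1/2$: the linear relaxation admits many items of size just above $1/2$ with total probability near 2, which limits every scheme to $(1-e^{-2})/2$. To our knowledge, the optimal constant for the hull was not previously known.

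We borrow three ideas. Calibrating acceptance probabilities from the algorithm's own state distribution follows Alaei (2014). Treating one largest item separately is familiar from knapsack algorithms such as that of Yaroslavtsev et al. (2020). Our counting argument uses weighting functions in the manner of bin-packing analysis (Johnson et al., 1974).

### 2.2 Two-Stage Selection and Memory Compression

Balkanski et al. (2016) introduced two-stage submodular maximization and approached it by rounding a continuous relaxation. Stan et al. (2017) obtained the ratio $(1-e^{-2})/2$, and Mitrovic et al. (2018) gave streaming and distributed algorithms. These works do not treat a knapsack in the second stage. SOMC has a knapsack in both stages but analyzes the stages separately.

Label Cover reductions give tight thresholds for coverage and concave coverage (Feige, 1998; Barman et al., 2021). There, concavity prevents a solution from gaining by concentrating its budget. Our objective rewards concentration, so we control it with prompt budgets at many scales. We also pad vertices with irrelevant coordinates, in the spirit of Feige & Kilian (2000).

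## 3 Preliminary

### 3.1 Memory Compression Setting

Let $\mathcal X=\{1,\dots,n\}$ be the chunks, with positive integer token costs $c_i$, and write $c(S)=\sum_{i\in S}c_i$. The storage budget is $B_m$. The input lists queries $q$ with probabilities $\mu_q$ and prompt budgets $B_q$. Costs and budgets measure text length, so they are given in unary.

Query $q$ has utility $f_q=r_q+h_q$. The relevance $r_q$ is non-negative and additive. The function $h_q$ is normalized, monotone and submodular, and is given by a value oracle. An instance is *additive* if every $h_q$ is zero.

### 3.2 Problem Formulation

A *plan* consists of a bank $M$ with $c(M)\le B_m$ and contexts $S_q\subseteq M$ with $c(S_q)\le B_q$. We seek

$$\mathrm{OPT}=\max_{c(M)\le B_m}V(M),\qquad V(M)=\sum_q\mu_q\max_{S\subseteq M,\ c(S)\le B_q}f_q(S).\tag{1}$$

The *integer hull* $\mathcal P(B)$ is the convex hull of the indicator vectors of sets of cost at most $B$. For $y\in[0,1]^n$, the random set $R(y)$ contains each $i$ independently with probability $y_i$. Its elements are called *active*. The multilinear extension of $f$ is $F(y)=\mathbb E f(R(y))$.

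## 4 Methodology

### 4.1 Overview

We solve a fractional version of (1), sample the bank independently, and resolve conflicts separately for each query. For additive utilities, only the last step loses more than an $O(\epsilon)$ fraction.

### 4.2 Context Selection with LEAD-FOLLOW

Discard items with $y_i=0$ and sort the rest so that $c_1\ge\dots\ge c_n$. Item $i$ *fits* the current set $T$ if $c(T)+c_i\le B$.

**Algorithm 1** LEAD-FOLLOW

**Require:** $t\in(0,1]$, $y\in t\mathcal P(B)$, active set $R(y)$

1. Set $\gamma=1/(1+t)$ and $T=\emptyset$. Let $j$ be the first index with $y_1+\dots+y_j\ge t$. If there is none, run step 2 with $j=n$ and return $T$.
2. For $i=1,\dots,j$: if $i$ is active and $T=\emptyset$, accept $i$ with probability $\gamma/(1-\gamma\sum_{k<i}y_k)$.
3. Set $a=t-\sum_{k<j}y_k$. Label the run *led* if $T=\{i\}$ for some $i<j$. If $T=\{j\}$, label it led with probability $a/y_j$. Label all other runs *free*.
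4. For $i=j+1,\dots,n$: if $i$ is active and fits, a free run accepts it, and a led run accepts it with probability
$$\theta_i=\frac{\Pr[\text{the run is free and }i\text{ does not fit}]}{\Pr[\text{the run is led and }i\text{ fits}]},\qquad 0/0:=0.$$
5. Return $T$.

The probabilities in step 4 refer to the state just before item $i$. They are computed by dynamic programming over the label and the load. Appendix A proves that $\theta_i\le1$ and establishes the following theorem.

**Theorem 1 (LEAD-FOLLOW Guarantee).** *Let $t\in(0,1]$ and $y\in t\mathcal P(B)$. Algorithm 1 returns $T\subseteq R(y)$ with $c(T)\le B$ and*

$$\Pr[i\in T]=\frac{y_i}{1+t}\quad\text{for every }i.$$

*The decision on $i$ is independent of the activity of later items. Every normalized monotone submodular $f$ satisfies $\mathbb E f(T)\ge F(y)/(1+t)$. No larger constant holds for all instances, even for additive $f$ and offline selection.*

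### 4.3 Memory-Bank Construction

The bank algorithm guesses a few valuable chunks, so that the remaining ones can be assumed small relative to the remaining storage. They need not be small relative to any prompt.

**Algorithm 2** BUILD-BANK

**Require:** an instance of (1), accuracy $\epsilon\in(0,1/2)$

1. Set $\eta=\epsilon/4$. Run steps 2–5 for each $Y$ with $|Y|\le\lceil\eta^{-4}\rceil$ and $c(Y)\le B_m$.
2. Set $B'=B_m-c(Y)$. Discard chunks outside $Y$ that cost more than $\eta^3B'$.
3. Approximately maximize $\sum_q\mu_qF_q(y_q)$, as in Lemma 5, subject to
$$x_i\in[0,1],\qquad\sum_{i\notin Y}c_ix_i\le B',\qquad y_q\in\mathcal P(B_q),\qquad y_q\le x.\tag{2}$$
4. Draw independent uniform $\xi_i\in[0,1]$. Let $M=\{i:\xi_i\le(1-\eta)x_i\}$ and $R_q=\{i:\xi_i\le(1-\eta)y_{qi}\}$.
5. Obtain $S_q$ by running Algorithm 1 on $R_q$ with $t=1$. If $c(M\setminus Y)>B'$, replace the plan by the empty plan.
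6. Return the best plan found.

Let $\Lambda$ be the maximum over all plans $(M^*,(O_q))$ of

$$\sum_q\mu_q\bigl[r_q(O_q)+(1-1/e)\,h_q(O_q)\bigr].\tag{3}$$

Always $\Lambda\ge(1-1/e)\mathrm{OPT}$, and $\Lambda=\mathrm{OPT}$ for additive instances. The next theorem is proved in Appendix B.

**Theorem 2 (BUILD-BANK Guarantee).** *Fix $\epsilon\in(0,1/2)$.*

*(a) Algorithm 2 runs in polynomial time and returns a plan of expected value at least $(1/2-\epsilon)\Lambda$.*

*(b) Fix $t\in(0,1]$ and suppose every chunk costs at most $(\epsilon/4)^3tB_m$. A polynomial-time variant returns a plan with $c(M)\le tB_m$ and expected value at least $\bigl(\frac{t}{1+t}-\epsilon\bigr)\Lambda$.*

### 4.4 Optimality

Theorem 1 limits independent rounding. The next theorem, proved in Appendix C, limits all efficient algorithms.

**Theorem 3 (Hardness).** *Fix rational $t>0$ and $\epsilon>0$. For additive instances with query-dependent prompt budgets, it is NP-hard to distinguish the following cases:*

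- *some bank of cost at most $B_m$ has value at least $1+t-\epsilon$;*
- *every bank of cost at most $tB_m$ has value at most $t+\epsilon$.*

*This holds with chunk costs and prompt budgets bounded by a constant depending only on $t$ and $\epsilon$, and with $B_m$ arbitrarily large.*

## 5 Consequences and Limitations

### 5.1 Main Consequences

**Corollary 1 (Exact threshold).** *Unless $\mathrm{NP}=\mathrm{RP}$, the randomized polynomial-time approximation threshold of (1), for additive instances with query-dependent prompt budgets, is $1/2$. With storage $tB_m$ for fixed $t\le1$, and chunks as small as in Theorem 2(b), the threshold is $t/(1+t)$.*

*Proof.* Combine Theorems 2 and 3. For additive instances, $V(M)$ is computable by dynamic programming. A better randomized algorithm would therefore decide the gap problem with one-sided error. □

**Corollary 2 (Correlation gap and prophet inequality).** *Consider a knapsack with known item sizes.*

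*(a) Let $g(S)$ be the largest weight of a feasible subset of $S$, for non-negative additive weights. Every random set $S$ with marginals $x$ satisfies $\mathbb E g(R(x))\ge\frac12\mathbb E g(S)$. The constant is tight.*

*(b) Suppose the weights are independent and non-negative, with known distributions and finite means. An online policy that inspects items by decreasing size earns at least half the expected offline optimum.*

*Proof.* In both parts, let $y_i$ be the probability that $i$ belongs to the optimal feasible subset. Then $y\in\mathcal P(B)$.

For (a), use $y\le x$, the monotonicity of $g$, and Theorem 1. Tightness follows from the example in Appendix A.2.

For (b), call $i$ active when its weight lies in its top $y_i$ quantile, breaking ties randomly. The expected weight of $i$ on this event is at least its expected contribution to the optimum. Given activity, Algorithm 1 accepts $i$ with probability $1/2$, independently of its weight. □

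### 5.2 Limitations

We do not determine the threshold for general submodular utilities. Our results place it between $(1-1/e)/2$ and $1/2$. The hardness proof uses several prompt budgets, so for one common budget we prove the algorithmic guarantee and the tightness of the rounding, but not matching NP-hardness. The algorithm needs the query distribution and full access to the history. We report no experiments.

## 6 Conclusion

Independent rounding over the knapsack integer hull loses a factor of exactly two in the worst case, and one scan by decreasing size attains this bound. For additive relevance with known queries and query-dependent prompt budgets, the same factor is the exact computational limit of two-stage memory compression. The threshold for general submodular utilities remains open.

# Appendix

## A Analysis of LEAD-FOLLOW

In this appendix, sizes are rescaled so that $B=1$.

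### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $N$ be a finite sum of independent Bernoulli variables, and let $p_k=\Pr[N=k]$. If $\mathbb E(N-2)_+>p_1$, then $p_2\ge p_0$ and $\Pr[N\ge2]\ge2p_0$.*

*Proof.* We may assume $p_0>0$. Then $p_k/p_0$ is the $k$-th elementary symmetric polynomial in the odds of the variables. The hypothesis forces $p_1,p_2,p_3>0$. By Newton's inequalities, the ratios $\rho_k=kp_k/p_{k-1}$ are non-increasing on the support.

Put $\rho=\rho_2$. Then $p_k\le p_1\rho^{k-1}/k!$ for $k\ge2$, so

$$1<\frac{\mathbb E(N-2)_+}{p_1}\le\sum_{k\ge3}\frac{(k-2)\rho^{k-1}}{k!}=\frac{(\rho-2)e^\rho+\rho+2}{\rho}.$$

Hence $(2-\rho)e^\rho<2$. The function $(2-x)e^x$ equals 2 at zero, increases on $[0,1]$, decreases afterwards, and exceeds 2 at $x=1.57$. Thus $\rho>1.57$.

It follows that $p_2/p_0=\rho_1\rho/2\ge\rho^2/2>1$. If $\rho\ge2$, this also proves the second claim.

If $\rho<2$, then $p_{k+1}\le p_k/2$ for $k\ge3$. Therefore

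$$p_1<\mathbb E(N-2)_+=\sum_{k\ge3}\Pr[N\ge k]\le2\Pr[N\ge3].$$

Using $p_2=\rho p_1/2$ and $p_1\ge\rho p_0$, we get $\Pr[N\ge2]\ge p_0\,\rho(\rho+1)/2>2p_0$. □

**Lemma 2.** *Let $0<c\le1/3$. There are $\omega\in(0,1/4]$ and a weight function $\phi$ on sizes in $[c,1-c]$ such that, for items with these sizes:*

1. *every set of size at most $1$ has weight at most $1$;*
2. *every set of size in $(1-c,1]$ has weight at least $1-\omega$;*
3. *every item has weight at least $\omega$;*
4. *every item larger than $(1-c)/2$ has weight at least $3\omega/2$.*

*Proof.* If $c\le1/4$, take $\omega=c$ and $\phi(x)=x$.

Otherwise, take $\omega=1/4$, put $\kappa=1-3c$, and define

$$\phi(x)=\frac14+\frac14\min\Bigl\{1,\frac{x-c}{\kappa}\Bigr\}.$$

When $\kappa=0$, read the minimum as 0 for $x=c$ and as 1 for $x>c$.

A feasible set has at most three items, and each weighs between $1/4$ and $1/2$. For three feasible items, the excesses $x-c$ sum to at most $\kappa$. This gives properties 1 and 3.

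A set of size in $(1-c,1]$ has either three items, or two items whose excesses sum to more than $\kappa$. This gives property 2. Finally, $x>(1-c)/2$ means $x-c>\kappa/2$, which gives property 4. □

### A.2 Selection Analysis

Step 2 is valid. By induction, the run is empty before item $i\le j$ with probability $1-\gamma\sum_{k<i}y_k\ge1-\gamma t=\gamma$. Hence $i$ is accepted with probability $\gamma y_i$.

If step 3 is reached, the run is led with probability $\gamma t$ and free with probability $\gamma$. Given that it is free, it holds $j$ with probability $z=y_j-a$.

The first item of a led run is its *leader*. Every other accepted item is a *follower*. The possible followers are the items after $j$, together with $j$ itself if $z>0$.

We will use one observation twice. If no two of the items $1,\dots,k$ fit together, then $y\in t\mathcal P(1)$ implies $y_1+\dots+y_k\le t$, so none of them is a possible follower. In particular, followers have size at most $1/2$, and any two of them fit together.

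**Lemma 3.** *For each $i>j$, we have $\theta_i\le1$, and $i$ is accepted with probability $\gamma y_i$.*

*Proof.* If $\theta_i\le1$, an active $i$ is accepted with probability

$$\Pr[\text{free, fits}]+\theta_i\Pr[\text{led, fits}]=\Pr[\text{free}]=\gamma.$$

It therefore suffices to prove $\theta_i\le1$, assuming the lemma for earlier items.

**Setup.** Consider the state just before $i$, and put $c=c_i$. All processed items have size at least $c$. Call a run *blocked* if its load exceeds $1-c$, and *open* otherwise.

Measure runs by $\nu=\Pr/\gamma$. Free runs have mass 1, led runs have mass $t$, and the runs holding a processed item $k$ have mass $y_k$. Set

$$d=\nu(\text{free and blocked}),\qquad u=\nu(\text{led and open}).$$

Suppose for contradiction that $\Delta=d-u>0$.

Call a processed item *giant* if its size exceeds $1-c$. A giant fits with no other processed item, so by the observation it is never a follower. Let $g$ be the sum of $y_k$ over the giants, and let $s=t-g\le1$. Runs holding a giant have mass $g$. They are led and blocked, and hold nothing else.

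Call the remaining runs *ordinary*. Ordinary led runs have mass $s$. Ordinary blocked runs have mass $(s-u)+d=s+\Delta$, and open runs have mass $1-\Delta$.

Write $y$ as a non-negative combination of feasible sets with total coefficient $t$. The sets containing a giant have total coefficient $g$ and contain no other processed item. Consequently, if $\phi$ gives weight at most 1 to each feasible set of processed non-giant items, then

$$\int_{\text{ordinary}}\phi(T)\,d\nu=\sum_{k<i,\ k\text{ non-giant}}y_k\,\phi(c_k)\le s.\tag{4}$$

If $c>1/3$, take $\phi\equiv1/2$. Every ordinary blocked run holds at least two items, so (4) gives $s+\Delta\le s$, a contradiction.

Now let $c\le1/3$, and take $\phi$ and $\omega$ from Lemma 2. Define

$$W=\frac1\omega\int_{\text{open}}\phi(T)\,d\nu.$$

By (4) and property 2, $(1-\omega)(s+\Delta)+\omega W\le s$. Since $\omega\le1/4$,

$$W\le s-3\Delta.\tag{5}$$

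We show that the open runs carry more weight than (5) allows. Condition on the run being free. Let $N$ count the active items strictly between $j$ and $i$, plus one if the run holds $j$. This is a sum of independent Bernoulli variables with parameters $z,y_{j+1},\dots,y_{i-1}$. Write $p_k=\Pr[N=k]$.

A free run holds at least $\min\{N,2\}$ items. It is empty exactly when $N=0$, and it is open when $N\le1$.

**Case 1: $\mathbb E(N-2)_+\le p_1$.** By induction, the number of followers integrates to $\mathbb EN$ under $\nu$. Free runs account for at least $\mathbb E\min\{N,2\}$ of this, so led runs account for at most $\mathbb E(N-2)_+$.

Each ordinary blocked led run holds a follower. Thus $s-u\le\mathbb E(N-2)_+\le p_1$. Counting open led runs and free runs with $N=1$ gives

$$W\ge u+p_1\ge s.$$

In the remaining two cases $\mathbb E(N-2)_+>p_1$, so Lemma 1 applies.

**Case 2: every possible follower before $i$ has size at most $(1-c)/2$.** Free runs with $N=2$ are then open and weigh at least $2\omega$. Every other non-empty open run weighs at least $\omega$. Since $p_2\ge p_0$,

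$$W\ge(1-\Delta)-p_0+p_2\ge1-\Delta.$$

**Case 3: some possible follower before $i$ is larger than $(1-c)/2$.** Every leader is at least as large, so open led runs weigh at least $3\omega/2$. Open free runs with $N\ge2$ have mass $\Pr[N\ge2]-d$, and each weighs at least $2\omega$. Since $\Pr[N\ge2]\ge2p_0$,

$$W\ge p_1+\tfrac32\bigl(\Pr[N\ge2]-d+u\bigr)\ge p_1+\Pr[N\ge2]+p_0-\tfrac32\Delta=1-\tfrac32\Delta.$$

Each case contradicts (5), because $s\le1$ and $\Delta>0$. □

*Proof of Theorem 1.* Feasibility and independence from later items hold by construction. The acceptance probabilities follow from the discussion of step 2 and Lemma 3.

For submodular $f$, write $R=R(y)$ and take marginals in the reverse of the scanning order:

$$w_i=f\bigl(i\mid R\cap\{i+1,\dots,n\}\bigr).$$

Submodularity and telescoping give

$$f(T)\ge\sum_{i\in T}w_i,\qquad F(y)=\sum_iy_i\,\mathbb Ew_i.\tag{6}$$

The event $i\in T$ is independent of $w_i$. Hence $\mathbb Ef(T)\ge\gamma F(y)$.

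For tightness, fix $p\in(0,1)$. Take one item of size 1, weight 1 and probability $t(1-p)$. Add $k$ items, each of size $1/k$, weight $1/(tpk)$ and probability $tp$. This point lies in $t\mathcal P(1)$, and $F(y)=t(1-p)+1$.

The active weight $X$ of the small items has mean 1 and variance at most $1/(tpk)$. Every feasible active set weighs at most $\max\{1,X\}$, whose expectation tends to 1 as $k\to\infty$. Letting $p\to0$ afterwards gives the ratio $1/(1+t)$. □

### A.3 Complexity

With the original integer costs, the dynamic program has $O(B)$ states per item. Let $v$ be the probability vector of the led states in which the item fits, and let $b$ be the probability of being free and blocked. The only nonlinear operation is

$$(b,v)\mapsto\min\{1,b/\|v\|_1\}\,v.$$

This map is 2-Lipschitz in $v$ and 1-Lipschitz in $b$ for the $\ell_1$ norm. Errors therefore grow by at most a constant factor per item, and polynomially many bits make the total error exponentially small.

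## B Analysis of BUILD-BANK

The first lemma is a standard enumeration argument (cf. Kulik et al., 2013).

**Lemma 4.** *For some $Y$ tried by Algorithm 2, a plan whose bank contains $Y$ and no discarded chunk has value at least $(1-\eta)\Lambda$ in (3).*

*Proof.* Fix a maximizer $(M^*,(O_q))$ of (3), and order each $O_q$ arbitrarily. For each $O_q$ containing $i$, take the marginal of $i$ over its predecessors under $r_q+(1-1/e)h_q$. Let the *share* of $i$ be the $\mu$-weighted sum of these marginals. Shares sum to $\Lambda$. By submodularity, deleting chunks loses at most their shares.

Let $Y$ consist of the $\lceil\eta^{-4}\rceil$ chunks of $M^*$ with the largest shares, or all of $M^*$ if it is smaller. Since $c(M^*\setminus Y)\le B'$, step 2 discards at most $\eta^{-3}$ chunks of $M^*$. Each has share at most $\eta^4\Lambda$. □

**Lemma 5.** *For this $Y$, a solution of (2) with $\mathbb E\sum_q\mu_qF_q(y_q)\ge(1-2\eta)\Lambda$ can be found in polynomial time.*

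*Proof.* Feasible knapsack sets correspond to paths in the usual acyclic graph of (item, load) pairs. Thus $\mathcal P(B_q)$ is a projection of a flow polytope of size $O(nB_q)$, and linear optimization over (2) takes polynomial time. This settles the additive case.

In general, use the distorted continuous greedy method of Feldman (2021). Let $H(y)$ be the $\mu$-weighted sum of the multilinear extensions of the $h_q$. Let $L\cdot y$ be the weighted relevance, and let $y^*$ be the plan from Lemma 4. Start at zero. At time $\tau\in[0,1]$, use as velocity a point of (2) maximizing its inner product with $e^{\tau-1}\nabla H(y)+L$.

Monotonicity and submodularity give $\nabla H(y)\cdot y^*\ge H(y^*)-H(y)$. Therefore

$$\frac{d}{d\tau}\bigl(e^{\tau-1}H(y)+L\cdot y\bigr)\ge e^{\tau-1}H(y^*)+L\cdot y^*.$$

Integration gives final value at least $(1-1/e)H(y^*)+L\cdot y^*\ge(1-\eta)\Lambda$.

The standard discretization and sampling run in polynomial time. Their additive error can be made an arbitrarily small constant times the largest feasible singleton value $\mu_qf_q(\{i\})$. That value is at most $\Lambda/(1-1/e)$, so the expected loss can be kept below $\eta\Lambda$. □

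*Proof of Theorem 2.* For (a), set $t=1$ and take $Y$ from Lemma 4.

For (b), take $Y=\emptyset$. Nothing is discarded, so Lemma 5 applies. Multiply both sampling thresholds by $t$, run Algorithm 1 with parameter $t$, and return the empty plan if $c(M)>tB'$.

In both parts, chunks outside $Y$ cost at most $\eta^3tB'$, and the returned plan is feasible. Let $\mathcal E$ be the overflow event $c(M\setminus Y)>tB'$. For each $i$, it implies the event

$$\mathcal E_i=\bigl\{c(M\setminus(Y\cup\{i\}))>(1-\eta^3)tB'\bigr\},$$

which does not depend on $\xi_i$. The cost in $\mathcal E_i$ has mean at most $(1-\eta)tB'$ and variance at most $\eta^3(tB')^2$. Chebyshev's inequality gives

$$\Pr[\mathcal E_i]\le\frac{\eta^3}{(\eta-\eta^3)^2}\le2\eta.$$

(If $B'=0$, these events are empty.)

Fix $q$, put $\tilde y=(1-\eta)t\,y_q$, and define $w_i$ as in (6) using $f_q$ and $R_q$. The variable $w_i$ is non-decreasing in $\xi$, while $\mathbf 1_{\mathcal E_i}$ is non-increasing. Oppositely monotone functions of independent variables are negatively correlated (Harris, 1960). Hence $\mathbb E[w_i\mathbf 1_{\mathcal E_i}]\le2\eta\,\mathbb Ew_i$.

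Neither function depends on $\xi_i$, and $S_q\subseteq R_q$. Theorem 1 and (6) now give

$$\mathbb E\bigl[f_q(S_q)\mathbf 1_{\neg\mathcal E}\bigr]\ge\sum_i\tilde y_i(\gamma-2\eta)\,\mathbb Ew_i=(\gamma-2\eta)F_q(\tilde y).$$

The multilinear extension is concave along non-negative directions, so $F_q(\tilde y)\ge(1-\eta)tF_q(y_q)$. Summing over queries gives expected value at least

$$t(\gamma-2\eta)(1-\eta)(1-2\eta)\Lambda\ge\Bigl(\frac{t}{1+t}-\frac72\eta\Bigr)\Lambda.$$

Since $\epsilon=4\eta$, the remaining margin absorbs numerical error. There are $n^{O(\epsilon^{-4})}$ choices of $Y$. □

## C Proof of Hardness

We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

**Label Cover.** *For every $\delta>0$ there are finite alphabets $\Sigma,\Gamma$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $A,Z$ and a map $\pi_{az}:\Sigma\to\Gamma$ on each edge. A labeling satisfies $az$ if $\pi_{az}$ sends the label of $a$ to the label of $z$. Distinguish whether some labeling satisfies every edge, or every labeling satisfies at most a $\delta$ fraction.*

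By taking disjoint copies, we may assume that $|A|$ exceeds any given constant.

### C.1 Construction

Fix an integer $K\ge2$. Set $\lambda_1=1$ and, for $j=1,\dots,K$,

$$k_j=K^4\lambda_j^2,\qquad\lambda_{j+1}=2K^2k_j.$$

Let $D=K^2\lambda_K^2$ and $\delta=1/(K^3\lambda_K^2)$. Assume $|A|\ge K^2k_K^2$.

**Chunks.** For each $v\in A^D$ and $\sigma\in\Sigma^D$, create a *short* chunk $(v,\sigma)$ of cost 1. For each $j$, create a *long* chunk $\ell_j$ of cost $k_j$. Set

$$B_m=|A|^D+\sum_jk_j\le(1+1/K)|A|^D.$$

**Queries.** Draw a query as follows.

1. Choose a scale $j\in[K]$, a coordinate $i\in[D]$ and a vertex $z\in Z$, independently and uniformly.
2. Draw $k_j$ independent tuples $v\in A^D$. In each, $v_i$ is a uniform neighbor of $z$, and the other coordinates are independent and uniform.
3. Form $C\subseteq\Gamma$ by including each label independently with probability $1/K$.

The prompt budget is $k_j$. The chunk $\ell_j$ has relevance $t$. A short chunk $(v,\sigma)$ has relevance $K/k_j$ if $v$ was drawn and $\pi_{v_iz}(\sigma_i)\in C$. All other relevances are zero.

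All parameters are constants, so the queries and their probabilities can be listed in polynomial time.

### C.2 Gap Analysis

**Lemma 6.** *If some labeling satisfies every edge, a bank of cost $B_m$ has value at least $(1+t)(1-1/K)$.*

*Proof.* Store all long chunks. For each tuple, also store the short chunk given by the labeling.

With probability $1-1/K$, the label of $z$ lies outside $C$. In that case select $\ell_j$ and earn $t$. Otherwise every drawn tuple has a relevant stored chunk. The tuples are independent of $C$, and are distinct with probability at least $1-k_j^2/|A|\ge1-1/K$. When they are distinct, these chunks fit the prompt and earn $K$. □

Now suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Fix a bank of cost at most $tB_m$. Let $m(v)$ count its short chunks with tuple $v$. For uniform $v$,

$$\mathbb E\,m(v)\le t(1+1/K)\le2t.\tag{7}$$

At scale $j$, call $v$ *low* if $m(v)\le\lambda_j$, *middle* if $\lambda_j<m(v)\le\lambda_{j+1}$, and *high* otherwise.

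Let $X_{\rm low}$ and $X_{\rm mid}$ be the total relevance of the stored chunks at drawn tuples of the respective type, counting repeated draws repeatedly. By biregularity, each drawn tuple is uniform. Given $j$, we therefore have

$$\mathbb EX_{\rm low}=\mathbb E[m(v)\mathbf 1_{v\text{ low}}],\qquad\mathbb EX_{\rm mid}=\mathbb E[m(v)\mathbf 1_{v\text{ middle}}].\tag{8}$$

**Lemma 7.** *At every scale $j$, $\operatorname{Var}(X_{\rm low})\le3/K^2$.*

*Proof.* Write $\lambda=\lambda_j$. We bound the three terms in the law of total variance.

*The tuples.* Given $(i,z,C)$, the variable $X_{\rm low}$ is an average of $k_j$ independent variables in $[0,K\lambda]$. Its conditional variance is at most $K^2\lambda^2/k_j=1/K^2$.

*The set $C$.* Draw one tuple $v$ given $(i,z)$. Let $\psi_{iz}(\tau)$ be the expected number of stored chunks $(v,\sigma)$ with $v$ low and $\pi_{v_iz}(\sigma_i)=\tau$. Then

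$$\mathbb E[X_{\rm low}\mid i,z,C]=K\sum_{\tau\in C}\psi_{iz}(\tau).$$

Since $\sum_\tau\psi_{iz}(\tau)\le\lambda$, the variance of this expression over $C$ is at most

$$K\sum_\tau\psi_{iz}(\tau)^2\le K\lambda\max_\tau\psi_{iz}(\tau).$$

Fix $i$, and label each $z$ by a maximizer of $\psi_{iz}$. To label $a\in A$, draw a uniform tuple $v$ with $v_i=a$. If $v$ is low, choose each of its stored chunks $(v,\sigma)$ with probability $1/\lambda$ and use the label $\sigma_i$. In all remaining outcomes use an arbitrary label.

In expectation, this labeling satisfies at least a fraction $\mathbb E_z\max_\tau\psi_{iz}(\tau)/\lambda$ of the edges. That fraction is at most $\delta$. The second variance term is thus at most $K\lambda^2\delta\le1/K^2$.

*The pair $(i,z)$.* Put $\bar m(v)=m(v)\mathbf 1_{v\text{ low}}$ and $g_i(a)=\mathbb E[\bar m(v)\mid v_i=a]-\mathbb E\bar m$. The functions $g_i(v_i)$ are projections of $\bar m$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbb Eg_i^2\le\mathbb E\bar m^2\le\lambda^2$.

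The difference $\mathbb E[X_{\rm low}\mid i,z]-\mathbb E\bar m$ is the average of $g_i$ over the neighbors of $z$. By Jensen's inequality and biregularity, its mean square over $(i,z)$ is at most $\lambda^2/D\le1/K^2$. □

*Proof of Theorem 3.* A context at scale $j$ either consists of $\ell_j$, or earns value only from at most $k_j$ short chunks. In the second case it earns at most $K$. Its value is therefore at most

$$\max\{t,X_{\rm low}\}+X_{\rm mid}+K\cdot\mathbf 1[\text{some drawn tuple is high}].$$

We bound the expectation of each term.

- By (7), (8) and Lemma 7, the first is at most $t+t/K+2/K$.
- Each tuple is middle at no more than one scale. Averaging (8) over $j$ bounds the second by $2t/K$.
- By Markov's inequality and a union bound, the third is at most $Kk_j\cdot2t/\lambda_{j+1}=t/K$.

Every bank of cost at most $tB_m$ thus has value at most $t+(4t+2)/K$. Together with Lemma 6, taking $K\ge(4t+2)/\epsilon$ proves the theorem. □
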